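# Which neighbor gradients lead to the viscosity solution of an anisotropic eikonal equation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Neighbor-Gradient Single-Pass Method of Ho, Pak, Jo and Kim selects the control at a point from gradients measured nearby. We ask for which ways of measuring the gradient this substitution preserves the viscosity solution. First we treat gradients averaged at a scale $\rho$, in any dimension. For elliptic speed profiles, an even average is safe if and only if its Fourier transform is nonnegative, and for smooth coefficients the error is then $O(\rho\log(1/\rho))$. No nontrivial compactly supported average is safe for all speed profiles, but every recursive average is, with error $O(\rho)$. We then show that the grid algorithm itself can converge to a wrong limit, too large by a factor proportional to the anisotropy coefficient.

## 1. Introduction

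The least time $u(x)$ in which a vehicle of speed $f(x,a)$ can leave a domain $\Omega$ solves the anisotropic eikonal equation

$$\max_{|a|=1}\{-f(x,a)\,a\cdot\nabla u(x)\}=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Local single-pass methods have difficulty with (1.1) when the anisotropy is strong ([4]). The Ordered Upwind Method (OUM) overcomes this by searching along the accepted front ([2]), and has error $O(\sqrt h)$ on a mesh of size $h$ ([3]). Other approaches use refined stencils ([5]) or iteration in a narrow band ([6]).

The Neighbor-Gradient Single-Pass Method ([1]) avoids the search. It takes a finite-difference gradient $g$ at an accepted neighbor of $x$ and updates $x$ along the direction

$$\hat a\in\arg\min_{|a|=1}\{f(x,a)\,a\cdot g\}. \tag{1.2}$$

It is supported in [1] by experiments and by a one-step estimate which assumes exact values on the front. However, an error $O(h)$ in the values can change $g$ by $O(1)$. A rough front may therefore select bad controls, and these may keep it rough.

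This leads to our question: **for which neighbor gradients $g$ does the substitution (1.2) preserve the viscosity solution?**

We call an averaging rule for $g$ *safe* if it does so (Definition 2.1). The answers are as follows.

(a) For elliptic speed profiles, the type used in all tests of [1], an even average is safe exactly when it is positive definite (Theorem 3.1). Thus Gaussian and tent averages are safe. The uniform average over a ball or a cube is unsafe even for $|\nabla u|=1$.

(b) Every compactly supported average other than the identity fails for some speed profile. Recursive averages, which mix a point's own gradient with the averages already formed at its neighbors, are safe for all profiles (Theorem 3.2).

(c) The algorithm of [1] does not converge to $u$ in general, and wider difference quotients do not repair it (Theorem 5.1). It is also unstable for a constant elliptic profile (Theorem 5.2).

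We know of no earlier proof or disproof of convergence for this method. The update is not monotone, so the Barles–Souganidis theorem ([7]) does not apply. A recent extension requires a local comparison property instead ([8]); our proof of (a) uses no comparison principle. Regularized gradients also appear in policy iteration, together with artificial viscosity ([9]) or within a Nash–Moser iteration ([10]).

The closest analogue is the nonlocal-to-local limit for conservation laws, where the velocity depends on an averaged density. That limit fails in general ([11]) and holds under structural assumptions ([12–14]). Our treatment of recursive averages borrows from [12, 13] the idea of inverting the kernel to obtain a closed relation for the averaged quantity. Lemma 1 in the Appendix is a variant of the IMS localization formula (see [15]).

Section 2 states the problem and constructs false fronts. Section 3 proves (a) and (b). Section 4 recalls the algorithm, and Section 5 proves (c). Section 6 concludes. Two auxiliary lemmas are proved in the Appendix.

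## 2. The min-time problem and the neighbor-gradient inequality

### 2.1 Statement of problem

Let $\Omega\subset\mathbf R^d$, $d\ge2$, be open with nonempty boundary. The speed $f$ is continuous on $\mathbf R^d\times S^{d-1}$, uniformly Lipschitz in $x$, and satisfies $0<F_1\le f\le F_2$. The anisotropy coefficient is $\gamma=F_2/F_1$. The value function $u$ is the infimum of the exit times of $y'=f(y,a)a$, and $u=0$ outside $\Omega$. Note that $\operatorname{dist}(x,\partial\Omega)\ge F_1u(x)$.

We write

$$H(x,p)=\max_{|a|=1}\{-f(x,a)\,a\cdot p\},$$

and let $B(x,p)$ be the set of vectors $b=-f(x,a)a$ attaining the maximum.

A speed is *elliptic* if $f(x,a)=1/|S(x)^{-1}a|$, where $S$ is symmetric and Lipschitz with eigenvalues in $[F_1,F_2]$. In this case $H=|Sp|$, and $B=\{S^2p/|Sp|\}$ for $p\neq0$.

Any convex body $D$ containing $0$ in its interior defines a Lipschitz speed $f(a)=\max\{r:-ra\in D\}$. Its Hamiltonian is the support function of $D$.

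An *average* is a probability measure $\eta$ on $\mathbf R^d$. For $0<\rho\le1$ we put

$$Kv(x)=\int v(x+\rho y)\,d\eta(y),\qquad \hat\eta(\xi)=\int e^{i\xi\cdot y}\,d\eta(y).$$

The neighbor gradient of $U$ is $K\nabla U$.

The update of [1] minimizes over admissible moves, one of which follows (1.2). The next definition retains this feature with an infinitesimal step, and so separates the substitution from the rest of the discretization.

**Definition 2.1.** Fix $\Lambda>0$. A $\Lambda$-Lipschitz function $U$ on $\mathbf R^d$ is an *$(\eta,\rho)$-solution* if $|U|\le\Lambda\rho$ on $\partial\Omega$, $U\ge u-\Lambda\rho$ in $\Omega$, and for almost every $x\in\Omega$

$$b\cdot\nabla U(x)\le1\quad\text{for some } b\in B(x,K\nabla U(x)). \tag{2.1}$$

The average $\eta$ is *safe for $f$* if, for all $\Omega$ and $\Lambda$, every family of $(\eta,\rho)$-solutions tends to $u$ locally uniformly in $\Omega$ as $\rho\to0$.

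Below, $C$ depends only on $d$, $\eta$, $\Lambda$ and the assumed bounds on the speed.

### 2.2 False fronts

**Lemma 2.1.** *Let $f$ be independent of $x$, and let $e,n$ be orthonormal with $f(-e)=1$. Let $\varphi$ be bounded and periodic on $\mathbf R$ with mean $\bar\varphi$, and put $\psi(s)=\int\varphi(s+n\cdot y)\,d\eta(y)$. Suppose that*

$$b\cdot(e+\varphi(s)n)\le1\quad\text{for all } s \text{ and all } b\in B(e+\psi(s)n), \tag{2.2}$$

*and that $q=e+\bar\varphi n$ satisfies $H(q)>1$. Then $\eta$ is not safe for $f$.*

*Proof.* On $\Omega=\{q\cdot x>0\}$ we have $u=q\cdot x/H(q)$. Set

$$U_\rho(x)=e\cdot x+\rho\int_0^{n\cdot x/\rho}\varphi(s)\,ds.$$

Then $\nabla U_\rho=e+\varphi n$ and $K\nabla U_\rho=e+\psi n$, evaluated at $s=n\cdot x/\rho$. So (2.1) holds. Also $U_\rho=q\cdot x+O(\rho)$ uniformly. Hence the $U_\rho$ are $(\eta,\rho)$-solutions for a fixed $\Lambda$, and they tend to $H(q)u\neq u$. □

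We call $U_\rho$ a *false front*. Since $e\cdot\nabla U_\rho=1$, it solves exactly the equation in which the better of the two controls $-e$ and $\hat a$ is used, however ties in (1.2) are broken.

*Remark 2.1* For $f\equiv1$, the left side of (2.2) is $(1+\varphi\psi)/\sqrt{1+\psi^2}$. It is therefore enough that

$$\varphi\psi\le0,\qquad\bar\varphi\neq0. \tag{2.3}$$

For instance, let $y_1,\dots,y_k\neq0$, and choose $n$ orthogonal to none of them. The indicator of a short interval, repeated with a long period, satisfies (2.3) for all $\eta=\delta_{y_i}$ at once. So trying the gradients at finitely many neighboring points does not exclude false fronts.

## 3. Safe and unsafe averages

### 3.1 Elliptic speeds

Fix an even function $\chi_0\in C_c^\infty(\{|z|<1\})$ with $\int\chi_0^2=1$.

**Lemma 3.1.** *Let $\eta$ be even, with finite second moment and $\hat\eta\ge0$. Let $U$ be an $(\eta,\rho)$-solution for an elliptic speed, and put $v=S\nabla U$. Suppose that the ball of center $c$ and radius $\delta$ lies in $\Omega$, and let $\chi(x)=\delta^{-d/2}\chi_0((x-c)/\delta)$. Then every Lipschitz field $P$ with $|P|\le C$ satisfies*

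$$\int\chi^2\,(2P\cdot v-|P|^2)\le1+C\rho\,(1+\operatorname{Lip}P)+C\rho^2/\delta^2 .$$

*Proof.* Let $G=K\nabla U$. By (2.1), $SG\cdot v\le|SG|$, and this also holds when $G=0$. Hence $2SG\cdot v-|SG|^2\le1$. Since $S$ is Lipschitz, $SG=Kv+O(\rho)$. Therefore

$$\Phi(v):=2v\cdot Kv-|Kv|^2=|v|^2-|v-Kv|^2\le1+C\rho\quad\text{a.e. in }\Omega .$$

As $|P-KP|\le C\rho\operatorname{Lip}P$ and all the fields are bounded,

$$\Phi(v)\ge\Phi(v-P)+2P\cdot v-|P|^2-C\rho\operatorname{Lip}P .$$

Multiply by $\chi^2$ and integrate. By Lemma 1 in the Appendix, $\int\chi^2\Phi(v-P)\ge-C\rho^2/\delta^2$. □

**Theorem 3.1.** *Let $\eta$ be even with finite second moment. The following are equivalent.*

*(i) $\hat\eta\ge0$ on $\mathbf R^d$.*

*(ii) $\eta$ is safe for every elliptic speed.*

*(iii) $\eta$ is safe for $f\equiv1$.*

*Under these conditions, every $(\eta,\rho)$-solution for an elliptic speed satisfies*

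$$U-u\le C\big(\rho\log(2+u/\rho)+\rho^{2/3}u\big)\quad\text{in }\Omega. \tag{3.1}$$

*If the derivative of $S$ is Lipschitz, $\rho^{2/3}$ may be replaced by $\rho$.*

*Proof.* Let us prove that (i) implies (3.1), and hence (ii). We average $U$ over a tube around an optimal trajectory.

Put $k=2$ if the derivative of $S$ is Lipschitz, and $k=1$ otherwise. Fix $x\in\Omega$ and let $T=u(x)$. If $T\le2\rho$, then $U(x)\le C\rho$ by the boundary condition. So assume $T>2\rho$.

The function $u$ is the distance to $\partial\Omega$ in the metric $M=S^{-2}$. Let $c:[0,T]\to\overline\Omega$ be a shortest curve from $\partial\Omega$ to $x$, so that $c'\cdot M(c)c'=1$ a.e. and $u(c(s))=s$. For $\rho\le s\le T-\rho$ define

$$r=\min(s,T-s),\qquad\delta(s)=F_1\min\big(\sqrt{\rho r},\ \rho^{2/(k+2)}\big).$$

Then

$$\delta\le F_1s\le\operatorname{dist}(c(s),\partial\Omega),\qquad\delta'^2\le C\rho/r\le C,\qquad|\delta'|/\delta\le1/r .$$

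Let $m(s)=\int U(c(s)+\delta(s)z)\,\chi_0^2(z)\,dz$. For almost every $s$ we have $m'=\int\chi^2P\cdot v$, where

$$P(y)=S(y)^{-1}\big(c'+\delta'\,\Pi((y-c)/\delta)\big)$$

and $\Pi$ is the projection onto the closed unit ball. This field satisfies $|P|\le C$ and $\operatorname{Lip}P\le C(1+1/r)$.

Expand $M$ at $c$. Terms odd in $z$ integrate to zero, so

$$\int\chi^2|P|^2=\int(c'+\delta'z)\cdot M(c+\delta z)(c'+\delta'z)\,\chi_0^2\,dz\le1+C(\delta^k+\delta'^2).$$

Lemma 3.1 now gives

$$m'\le1+C\big(\rho+\rho/r+\delta^k+\rho^2/\delta^2\big)\le1+C\big(\rho/r+\rho^{2k/(k+2)}\big).$$

At both ends $\delta=F_1\rho$. Thus $m(\rho)\le C\rho$ and $U(x)\le m(T-\rho)+C\rho$. Integrating $m'$ proves (3.1) and its improved form.

Clearly (ii) implies (iii). Let us prove that (iii) implies (i). Suppose that $\lambda_1=\hat\eta(\xi)<0$.

There is an integer $j\ge1$ with $\lambda_2:=\hat\eta(2j\xi)\neq\lambda_1$. Otherwise, for every $N$,

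$$0\le\int\Big|\sum_{l=1}^Ne^{2il\xi\cdot y}\Big|^2d\eta(y)=N+N(N-1)\lambda_1,$$

which is impossible.

Take $n=\xi/|\xi|$, any unit vector $e\perp n$, and $\theta=|\xi|s$. Consider

$$\varphi=\cos\theta+A+A'\cos2j\theta,\qquad\psi=\lambda_1\cos\theta+A+\lambda_2A'\cos2j\theta .$$

Given a small $A\neq0$, solve the nonsingular system

$$X+Y=-A,\qquad\lambda_1X+\lambda_2Y=-A.$$

Put $\theta_0=\arccos X$ and $A'=Y/\cos2j\theta_0$. Then $\theta_0=\pi/2+O(A)$ and $A'=O(A)$, and both $\varphi$ and $\psi$ vanish at $\theta_0$.

These functions are $C^1$-close to $\cos\theta$ and $\lambda_1\cos\theta$. So $\theta_0$ is their only zero in $[0,\pi]$, and elsewhere in $[0,\pi]$ they have opposite signs. Both are even and $2\pi$-periodic in $\theta$, and $\bar\varphi=A\ne0$. Thus (2.3) holds and (iii) fails. □

*Remark 3.1* Let $e,n$ be coordinate vectors and let $\eta$ be uniform on the segment $[-n,n]$. Then $\hat\eta$ changes sign. For the false front above, $K\nabla U_\rho$ is exactly the central-difference gradient with step $\rho$. So central differences admit false fronts for $|\nabla u|=1$.

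### 3.2 General speeds

We call $\eta$ *recursive* if

$$\eta=\theta\sum_{j\ge0}(1-\theta)^j\nu^{*j},$$

where $0<\theta\le1$ and $\nu$ is a probability measure with finite first moment. The neighbor gradient $G=K\nabla U$ then satisfies

$$G(x)=\theta\,\nabla U(x)+(1-\theta)\int G(x+\rho y)\,d\nu(y)\quad\text{a.e.} \tag{3.2}$$

The measure $\nu$ need not be even, and may be a single point mass.

**Theorem 3.2.** *(i) If $\eta\neq\delta_0$ has compact support, then $\eta$ is unsafe for some Lipschitz speed independent of $x$.*

*(ii) If $\eta$ is recursive, then it is safe for every speed, and every $(\eta,\rho)$-solution satisfies $U-u\le C\rho\,(1+u)$ in $\Omega$.*

*Proof.* (i) Choose a unit vector $n$ such that the image of $\eta$ under $y\mapsto n\cdot y$ is not $\delta_0$. Lemma 2 in the Appendix gives a bounded periodic $\varphi$ and an integer $N\ge2$ such that

$$\bar\varphi>0,\qquad N\varphi\le(N-1)\psi\ \text{ wherever }\psi>0. \tag{3.3}$$

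Let $R=\sup|\varphi|$ and let $e\perp n$ be a unit vector. Let $D$ be the convex hull of the ball of radius $1/(2+2R)$ about $0$ and the points

$$b_t=\big(1-(N-1)t^N\big)e+Nt^{N-1}n,\qquad0\le t\le R .$$

Take the speed defined by $D$. We have

$$b_t\cdot(e+sn)=1+t^{N-1}\big(Ns-(N-1)t\big). \tag{3.4}$$

For $|s|\le R$, this is largest only at $t=s^+$, while the ball contributes at most $1/2$. Hence

$$B(e+sn)=\{b_{s^+}\},\qquad H(e+sn)=1+(s^+)^N .$$

In particular $f(-e)=1$ and $H(e+\bar\varphi n)>1$. Condition (2.2) follows from (3.3) and (3.4) with $t=\psi^+$ and $s=\varphi$. So Lemma 2.1 applies.

(ii) Let $E(x)=H(x,G(x))-1$. Take the scalar product of (3.2) with $b\in B(x,G(x))$, chosen as in (2.1) when $x\in\Omega$. We have

$$b\cdot G(x+\rho y)\le H(x,G(x+\rho y))\le1+E(x+\rho y)+C\rho|y|,$$

and $b\cdot\nabla U\le F_2\Lambda$ outside $\Omega$. Therefore, almost everywhere,

$$E(x)\le(1-\theta)\int E(x+\rho y)\,d\nu(y)+C\rho+\theta F_2\Lambda\,\mathbf 1_{\Omega^c}(x).$$

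Since $E$ is bounded, iteration gives $E\le C\rho+F_2\Lambda\,K\mathbf 1_{\Omega^c}$.

Put $\beta(t)=\eta\{|y|\ge t\}$ and $W=KU$. Then $\int_0^\infty\beta<\infty$, $|W-U|\le C\rho$, and

$$H(x,\nabla W)\le1+C\rho+C\beta(F_1u(x)/\rho)\quad\text{a.e. in }\mathbf R^d. \tag{3.5}$$

The right side is bounded and upper semicontinuous, and $H$ is convex in $p$. So after mollifying $W$ we may integrate (3.5) along any trajectory $y(t)$ from $x$ with exit time $T$. Using $u(y(t))\ge u(x)-t$, we obtain

$$W(x)-W(y(T))\le(1+C\rho)T+C\rho\int_0^\infty\beta+C\,(T-u(x)).$$

Finally $W(y(T))\le C\rho$. Let $T\to u(x)$. □

*Remark 3.2* Part (i) includes compactly supported positive definite averages, so Theorem 3.1 does not extend to all speeds. Also, the weight of a point's own gradient does not decide safety. The rule $0.99\,\nabla U(x)+0.01\,\nabla U(x+\rho y)$ fails for some speed, whereas (3.2) with $\theta=0.01$ never fails.

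## 4. The single-pass algorithm

### 4.1 Algorithm

As in the tests of [1, Section 5], we work on a rectangle containing a target, with no data on the rest of its boundary. The rectangle is $[-3,0]\times[0,1]$, and the nodes are its points $\Delta(i,j)$, where $1/\Delta$ is an integer. Now $u$ is the least time to reach the target within the rectangle.

Put $F(x,v)=|v|/f(x,-v/|v|)$. An *accepted segment* joins two horizontally or vertically adjacent accepted nodes, and $U$ is interpolated linearly on it. An accepted node $z$, or a point $z$ of such a segment, offers to a node $x$ the *candidate*

$$F(x,x-z)+U(z). \tag{4.1}$$

The algorithm of [1, Section 4.1, steps 1–8] runs as follows.

1. Accept the target nodes with $U=0$. Accept their neighbors with the OUM value. This is the least candidate from front segments within distance $\sqrt2\gamma\Delta$.
2. Evaluate a tentative value $V$ at all non-accepted neighbors of accepted nodes.
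3. Accept a node with the least $V$ and reevaluate $V$ at its non-accepted neighbors. Repeat until all nodes are accepted.

Neighbors include the diagonal ones. The value $V(x)$ is the least of the following candidates:

- those from the accepted neighbors $y$ of $x$;
- for each such $y$, the one from the point where the ray $x-tb$, $t>0$, with $b\in B(x,\nabla U(y))$, meets a nearby segment of the accepted front.

A ray which meets no such segment offers nothing. Each component of $\nabla U(y)$ is a central difference if both adjacent nodes are accepted, a one-sided difference if one is, and zero otherwise.

More generally, we say that the differences have *width $w$* if these quotients are replaced by quotients between accepted nodes at most $w$ steps apart, on a grid interval containing $y$. The algorithm of [1] has $w=2$. Our arguments do not depend on tie-breaking, on the range of the rays, or on whether earlier tentative values are retained.

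### 4.2 Staircase runs

In both examples the target is $\{\ell\le0\}$ for a linear function $\ell$, and it contains the left column and the bottom row. At the nodes we put

$$s(x)=\lceil\ell(x)/\Delta\rceil .$$

We say that a run is *on the staircase* as long as:

- every accepted node has $U=\Delta s^+$;
- every candidate computed at a node $x$ is at least $\Delta s(x)$;
- each node accepted in step 3 had the least $s$ among the non-accepted nodes.

**Lemma 4.1.** *Suppose that each non-accepted node $x$ has a left neighbor $x'$ with $s(x')\ge0$ and $s(x)-s(x')=F(x,e_1)$. Then the acceptance of a node in step 3 keeps the run on the staircase.*

*Proof.* Let $x$ have the least $s$ among the non-accepted nodes. Then $x'$ is accepted and offers the candidate $\Delta s(x)$. All tentative values satisfy $V\ge\Delta s$. Hence the selected node has this least value of $s$, and its value is $\Delta s$. □

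So, once the initial values are right, only the lower bound on candidates needs checking.

## 5. Counterexamples on the grid

### 5.1 Failure of convergence

**Theorem 5.1.** *Let $w\ge2$ and $\Gamma>8w$ be integers. There are a Lipschitz speed with $\gamma<27\Gamma$ and a target $\{\ell\le0\}$, both independent of $\Delta$, with the following property. The output of the algorithm with differences of width $w$ converges uniformly to $\ell^+$ as $\Delta\to0$, while at some point $x^*$ outside the target*

$$\ell(x^*)\ge\frac{\Gamma}{8w}\,u(x^*).$$

*Proof.* Put

$$\varepsilon=\frac1{4w},\qquad\kappa=3-2\varepsilon,\qquad\ell(x)=x_1+\kappa x_2 .$$

Fix an irrational $\sigma\in(0,1/(4\Gamma))$ and let

$$\lambda(x)=\Gamma\min\big(1,(\ell(x)/\sigma-1)^+\big).$$

The speed is defined by the polygon $D(x)$ spanned by

$$\pm(1,0),\qquad\pm(0,\tfrac14),\qquad b^*=\lambda(x)\,(3-\varepsilon,-1),\qquad b^0=2\lambda(x)\,(\kappa,-1).$$

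It is Lipschitz, with $F_1=1/\sqrt{17}$ and $F_2\le2\sqrt{10}\,\Gamma$. Hence $4<\gamma<27\Gamma$. The vehicle should use the velocity $-b^*$. We shall see that the difference quotients never select it.

(i) Let us bound $u$. Take the point $x^*$ with $x_2^*=1/2$ and $\ell(x^*)=\varepsilon/2$. While $\ell\ge2\sigma$, the velocity $-b^*$ lowers $\ell$ at the rate $\varepsilon\Gamma$. On the way to $\ell=2\sigma$ the vehicle rises by less than $1/2$, so it stays in the rectangle. It then moves left for the time $2\sigma$. Thus

$$u(x^*)\le\frac1{2\Gamma}+2\sigma\le\frac1\Gamma ,$$

which is the stated inequality.

It remains to show that the run stays on the staircase when $\Delta<\sigma/(3w+8)$. The function $s$ increases by $1$ per column and by $2$ or $3$ per row. Consequently neighbors have different values of $s$, and the three upper neighbors of a node have larger values than the node.

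Since $H(x,(1,3))=1$, we have $F(x,e_1)=1$ and $F(x,v)\ge v_1+3v_2$. So Lemma 4.1 applies, and

$$F(x,x-z)+\Delta s(z)\ge\Delta s(x)\quad\text{for all nodes } z \text{ with } z_2\le x_2. \tag{5.1}$$

(ii) Suppose that $\lambda(x)=0$. Then $F(x,v)=|v_1|+4|v_2|$, so the inequality in (5.1) holds for every node $z$. Moreover $F(x,x-z)$ is affine in $z$ along each grid segment. Hence every candidate (4.1) is at least $\Delta s(x)$.

This case covers steps 1 and 2, where $s\le8$. In step 1, the last target node in the row of $x$ is within distance $4\Delta$, and it forms a front segment with the node below it. It offers exactly $\Delta s(x)$. So the initial values are $\Delta s^+$.

(iii) Suppose that $\lambda(x)>0$, so that $s(x)>3w+8$. The value $V(x)$ is evaluated only just after a neighbor $\bar x$ has been accepted. By the order of acceptance, $s(\bar x)\le s(x)$, and equality is excluded. Hence all accepted nodes have $s\le s(x)-1$, and the accepted segments lie in the half-plane

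$$\ell\le\Delta\,(s(x)-1)<\ell(x). \tag{5.2}$$

In particular no upper neighbor is accepted, and (5.1) handles the candidates from neighbors.

An accepted neighbor of $x$ has its left and lower neighbors accepted, and all nodes in its differences have $s>0$. Its gradient is therefore $g=(1,r)$ with $r\in[2,3]$ rational. Either $r=3$ or $r\le3-1/w=3-4\varepsilon$. We have

$$e_1\cdot g=1,\qquad(0,\tfrac14)\cdot g\le\tfrac34,\qquad b^*\cdot g=\lambda(3-\varepsilon-r),\qquad b^0\cdot g=2\lambda(3-2\varepsilon-r).$$

If $r=3$, the only maximizer is $e_1$. If $r\le3-4\varepsilon$, then $b^0\cdot g>b^*\cdot g$. Also $b^0\cdot g\ne1$ in this case, because it is irrational when $\lambda<\Gamma$ and at least $4\varepsilon\Gamma>1$ when $\lambda=\Gamma$.

So $B(x,g)$ is $\{e_1\}$ or $\{b^0\}$. The first gives a horizontal ray, to which (5.1) applies. The second gives a ray on which $\ell$ is constant, and by (5.2) it meets no accepted segment.

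Thus $U=\Delta\lceil\ell/\Delta\rceil^+$ at every node, and $U\to\ell^+$ uniformly. □

*Remark 5.1* Dijkstra's algorithm on the grid graph is already correct up to a factor $O(\gamma)$. Theorem 5.1 shows that, in the worst case, the rays do not improve this order.

### 5.2 Instability for an elliptic speed

Let

$$p=(50,53),\qquad F(v)=\sqrt{(p\cdot v)^2+v_2^2/16},\qquad\ell(x)=p\cdot x-x_2/16 .$$

Up to a constant factor, this speed belongs to the family HJB-1 of [1].

The largest rate at which $\ell$ can decrease is $\sqrt{17}/4$. It is attained by the motion along which $x_2$ increases as fast as $p\cdot x$ decreases. Hence $u=4\ell/\sqrt{17}$ wherever $0\le\ell\le1-x_2$. Horizontal motion gives $0\le u\le\ell^+$ everywhere.

**Theorem 5.2.** *Replace step 1 by accepting the nodes with $s\le160$ and giving them the values $\Delta s^+$, which differ from $u$ by at most $160\Delta$. Then the algorithm of [1] returns $U=\Delta s^+$, which tends to $\ell^+\neq u$. This remains true if $V$ is also reevaluated at arbitrary further times.*

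*Proof.* Here $s=50i+53j-\lfloor j/16\rfloor$ and $F(e_1)=50$, so Lemma 4.1 applies. Consider an evaluation at a node $x$. All accepted nodes have $s\le s(x)$, so no upper neighbor is accepted. Since $F(v)\ge p\cdot v$, inequality (5.1) holds again. It handles neighbors and horizontal rays.

The differences at accepted neighbors use only nodes with $s\ge161-103-53>0$. They give the gradients $(50,53-\delta)$ with $\delta\in\{0,\frac12,1\}$. For $\delta=0$ the ray is horizontal. Otherwise it rises, and its point $z$ at height $t\Delta$ above $x$ satisfies

$$p\cdot(z-x)=-\frac{t\Delta}{16\delta}\ge-\frac{t\Delta}8. \tag{5.3}$$

Suppose that $t<16$. The ends $y$ of a grid segment through $z$ lie $n$ rows above $x$, with $0\le n\le16$. If $y$ is accepted, then $y\neq x$ and $s(y)\le s(x)$. So the integer $p\cdot(y-x)/\Delta$ is at most $1$. It is congruent to $3n$ modulo $50$, and is nonzero when $n=0$. Hence it is at most $-2$. By (5.3), $z$ lies on no accepted segment.

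Suppose that $t\ge16$. We have $F(x-z)\ge t\Delta/4$, and $U\ge\ell$ on accepted segments. The candidate from $z$ is therefore at least

$$\frac{t\Delta}4+\ell(x)-\frac{t\Delta}8-\frac{t\Delta}{16}\ge\ell(x)+\Delta>\Delta s(x).$$

So the run stays on the staircase. □

## 6. Conclusion

Whether a neighbor gradient may replace the true gradient in the choice of control depends on how it is averaged. Among even averages with finite second moment, positive definiteness is necessary and sufficient for elliptic speeds. For general speeds, every nontrivial compactly supported average can fail, and every recursive average succeeds. The difference quotients of [1] fail on the grid, by a factor of the order of the anisotropy coefficient.

Our positive results are a priori estimates for the substitution itself. They do not yet provide a single-pass implementation, which would have to average over accepted nodes only. We have not classified all non-even or non-compactly supported averages, and we do not claim that the rates in Theorem 3.1 are optimal.

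## Appendix

**Lemma 1** *Let $\eta$ be even, with finite second moment and $\hat\eta\ge0$. For every bounded field $v$ and every real $\chi\in C_c^\infty(\mathbf R^d)$,*

$$\int\chi^2\big(2v\cdot Kv-|Kv|^2\big)\ge-C\rho^2\|v\|_\infty^2\big(\|\nabla\chi\|_2^2+\|\nabla^2(\chi^2)\|_1\big).$$

*Proof.* Put $z=\chi v$. Since $0\le\hat\eta\le1$, Plancherel's theorem gives $\int(2z\cdot Kz-|Kz|^2)\ge0$. We estimate the errors made by moving $\chi$ inside $K$. Write

$$x_1=x+\rho y,\qquad x_2=x+\rho y',\qquad x_3=x+\rho(y+y').$$

The change of variables $(x,y)\mapsto(x_1,-y)$ preserves $dx\,d\eta$. Symmetrizing gives

$$\int\chi^2v\cdot Kv-\int z\cdot Kz=\frac12\iint(\chi(x)-\chi(x_1))^2\,v(x)\cdot v(x_1)\,d\eta(y)\,dx .$$

This is at most $C\rho^2\|v\|_\infty^2\|\nabla\chi\|_2^2$ in absolute value. Next,

$$\int\chi^2|Kv|^2-\int|Kz|^2=\iiint\big[\chi^2(x)-\chi(x_1)\chi(x_2)\big]\,v(x_1)\cdot v(x_2)\,d\eta(y)\,d\eta(y')\,dx .$$

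The change $(x,y,y')\mapsto(x_3,-y',-y)$ preserves the measure and fixes $x_1$ and $x_2$. So the bracket may be replaced by

$$\tfrac12\big(\chi^2(x)+\chi^2(x_3)-\chi^2(x_1)-\chi^2(x_2)\big)+\tfrac12\big(\chi(x_1)-\chi(x_2)\big)^2 .$$

Its norm in $L^1(dx)$ is at most

$$\tfrac12\rho^2|y||y'|\,\|\nabla^2(\chi^2)\|_1+\tfrac12\rho^2|y-y'|^2\,\|\nabla\chi\|_2^2 .$$

Integrating in $y$ and $y'$ finishes the proof. □

**Lemma 2** *Let $\mu\neq\delta_0$ be a compactly supported probability measure on $\mathbf R$. There are a bounded periodic function $\varphi$ with positive mean and a number $c>1$ such that $\psi(s)=\int\varphi(s+t)\,d\mu(t)$ satisfies $\psi\ge c\varphi$ wherever $\psi>0$.*

*Proof.* We use long convex plateaus separated by deep wells. After a linear change of variable, the convex hull of the support is $[\alpha,1]$ with $\alpha\ge-1$. We treat $\alpha<0$. If $\alpha\ge0$, omit all terms and conditions involving $-\lambda$ or the left end.

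Choose $\lambda>0$ with $\int e^{\pm\lambda t}d\mu>1$. If $1$ is not an atom, then $(0,1]$ contains two disjoint compact intervals of positive mass. In that case enlarge $\lambda$ so that $\int_Ie^{\lambda t}d\mu\ge4$ for both of these intervals $I$.

Choose $\varepsilon>0$ so small that the set $\{t:0<\mu((t,\infty))<\varepsilon\}$ is empty if $1$ is an atom, and otherwise has diameter less than the gap between the two intervals. Make the corresponding choices at the left end, with the same $\lambda$ and $\varepsilon$.

For $l\ge3$, let $J=[-l,l]$ and

$$\varphi_0(s)=1+e^{\lambda(s-l+2)}+e^{-\lambda(s+l-2)}.$$

Then $\varphi_0\le A:=1+2e^{2\lambda}$ on $J$. For $s\in J$ put $E(s)=\mu\{t:s+t\notin J\}$. The set $T=\{s\in J:0<E(s)<\varepsilon\}$ consists of a part $T_+\subset[l-1,l]$ and a part $T_-\subset[-l,-l+1]$. Define $\varphi$ with period $2l+2$ by

$$\varphi=\varphi_0\ \text{ on }J\setminus T,\qquad\varphi=0\ \text{ on }T,\qquad\varphi=-A/\varepsilon\ \text{ on }(l,l+2).$$

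Its integral over a period is at least $2l-2-2A/\varepsilon$. Since $A$ and $\varepsilon$ do not depend on $l$, we can fix $l$ so that this is positive.

There is nothing to prove where $\varphi\le0$. Where $E(s)\ge\varepsilon$, we have $\psi(s)\le A-\varepsilon A/\varepsilon=0$. There remain the points $s\in J$ with $E(s)=0$.

If $[s-1,s+1]$ misses $T$, then $\psi(s)=\int\varphi_0(s+t)\,d\mu(t)$. The ratio of this integral to $\varphi_0(s)$ is continuous and greater than $1$, so its minimum on $J$ exceeds $1$.

If $[s-1,s+1]$ meets $T_+$, then $s\ge l-2$ and $1$ is not an atom. For one of the two intervals $I$, the set $s+I$ misses $T$. Since $\varphi\ge0$ on $J$,

$$\psi(s)\ge\int_I\varphi_0(s+t)\,d\mu(t)\ge4e^{\lambda(s-l+2)}\ge\tfrac43\varphi_0(s).$$

The case of $T_-$ is the same. □
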